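# LQ Control without Exact Complementarity: Sharp Thresholds for Attainability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao, Zhang and Zhou proved that a stabilizable deterministic linear-quadratic (LQ) problem, with positive definite state cost and semidefinite control cost, is attainable exactly when an associated pair of semidefinite programs (SDP) has complementary solutions. We show that approximate complementarity already suffices, and we find the exact threshold. Our setting is the infinite-horizon problem with constant coefficients and square-integrable trajectories. Indefinite costs and multiplicative noise are allowed, provided the system is stabilizable and the primal SDP is feasible.

Optimal controls exist on a $k$-dimensional subspace of the $n$-dimensional state space if and only if the $\epsilon$-regularized values converge there at the rate $o(\epsilon^{1-1/\nu})$. Here $\nu=2(n-k+1)$ without noise and $\nu=2^{n-k+1}$ with noise. An equivalent condition is that the duality gap times the $(\nu-1)$-th power of the trace of the dual variable has infimum zero. These exponents are optimal for all $n$ and $k$. We also determine the slowest possible convergence rate of the regularized values.

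**Key words:** LQ control, semidefinite programming, complementary duality, regularization, facial reduction.

**AMS subject classification:** 49N10, 90C22, 93E20.

## 1 Introduction

We are concerned with the control problem

$$\text{(LQ)}\qquad \min\ J(x_0,u):=\mathbb E\int_0^\infty z(t)^TWz(t)\,dt,\qquad z=\begin{bmatrix}x\\u\end{bmatrix},\quad W=\begin{bmatrix}Q&S^T\\S&R\end{bmatrix},$$

$$\text{s.t.}\quad dx=(Ax+Bu)\,dt+\sum_{j=1}^d(C_jx+D_ju)\,dw_j,\qquad x(0)=x_0\in\mathbb R^n .$$

The control takes values in $\mathbb R^m$, the matrices are constant, the weight $W$ is symmetric, and $w_1,\dots,w_d$ are independent Brownian motions. The deterministic problem is the case $d=0$.

Yao, Zhang and Zhou [20, Theorem 3.1] treat stabilizable systems with $d=0$, $S=0$, $Q\succ0$ and $R\succeq0$. They prove that three properties are equivalent: complementary duality of an SDP, solvability of a generalized Riccati equation by the SDP optimizer, and existence of an optimal control for every initial state. When these fail, they replace $W$ by $W+\epsilon I$ and prove that the optimal values converge.

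The values converge, and the duality gap can be made arbitrarily small, whether or not an optimal control exists. We ask how fast the convergence must be to force existence. Two special cases of Example 5.1 show that the answer depends on the set of initial states.

**Example 1.1** Minimize $\int_0^\infty x^2dt$ subject to $\dot x=u$, $x(0)=1$. The infimum $0$ is not attained. The regularized value is of order $\epsilon^{1/2}$.

**Example 1.2** Minimize $\int_0^\infty x_1^2dt$ subject to $\dot x_1=x_2$, $\dot x_2=u$. The infimum $0$ is not attained for any $x_0\neq0$. The regularized value is of order $\epsilon^{1/4}$ at $x_0=(1,0)$, but of order $\epsilon^{3/4}$ at $x_0=(0,1)$.

The qualitative theory has advanced since [20]. Its authors treated stochastic systems in [21]. Sun and Yong [14] proved, for $d=1$ and arbitrary weights, that attainability at all initial states is equivalent to the existence of a static stabilizing solution of the generalized Riccati equation. Geometric criteria for deterministic singular problems are given in [19, 8], and the duality is studied further in [3, 18].

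On the quantitative side, fractional powers of $\epsilon$ are familiar from deterministic cheap control [12] and from perturbations of Riccati equations [11]. Sturm [13] gives Hölder error bounds for general matrix inequalities. Such error bounds are upper estimates. An existence criterion needs a *lower* estimate, valid for every problem that has no optimal control.

We prove the optimal lower estimate, under assumptions (H1) and (H2) of §2. It extends the equivalence of [20] by two conditions that require only approximate complementarity. For attainability at all initial states the threshold is $\sqrt\epsilon$ in every dimension. For a single initial state it is $\epsilon^{1-1/(2n)}$ without noise and $\epsilon^{1-2^{-n}}$ with noise. To our knowledge these sharp criteria are new, as is the worst-case rate $\epsilon^{2^{-n}}$, which holds for any number of controls and noises. The qualitative part of our theorem is a routine extension of [20, 21, 14], and our deterministic upper estimate is of the kind known from [11, 12].

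The SDPs are introduced in §2, and the main theorem is proved in §3. That proof uses an error bound established in §4, where we also collect the convergence rates. The examples in §5 prove sharpness.

We use the following terminology.

(i) A progressively measurable control is *admissible* for $x_0$ if $\mathbb E\int_0^\infty\|z\|^2dt<\infty$. Under the hypotheses of [20, Theorem 3.1], these are the admissible controls of that paper that have finite cost.

(ii) A gain $K$ is *stabilizing* if $u=Kx$ is admissible for every $x_0$. The system is *stabilizable* if such a gain exists.

(iii) (LQ) is *attainable* at $x_0$ if some admissible control minimizes $J(x_0,\cdot)$ among admissible controls.

We write $\langle X,Y\rangle=\operatorname{tr}X^TY$, $\|\cdot\|$ for the associated norm, $^H$ for the conjugate transpose and $^+$ for the pseudo-inverse. The relation $f\asymp g$ means $f=O(g)$ and $g=O(f)$. Constants may depend on all the data, but not on $\epsilon$.

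## 2 Generalized Riccati Equation and SDP

Put $E=[I,0]$, $F=[A,B]$ and $G_j=[C_j,D_j]$. Define the mutually adjoint maps

$$\mathcal H(P)=E^TPF+F^TPE+\sum_jG_j^TPG_j,\qquad \mathcal H^*(Z)=FZE^T+EZF^T+\sum_jG_jZG_j^T,$$

and let

$$\mathcal L(P):=W+\mathcal H(P)=:\begin{bmatrix}Q(P)&S(P)^T\\S(P)&R(P)\end{bmatrix}.$$

The generalized Riccati equation is

$$\mathcal F(P):=Q(P)-S(P)^TR(P)^+S(P)=0.$$

For a gain $K$, write $\Gamma_K=[I,K^T]^T$. If $\mathcal L(P)\succeq0$, then the range of $S(P)$ lies in that of $R(P)$ [2]. In that case

$$\mathcal L(P)\Gamma_Kx=0\iff \mathcal F(P)x=0\ \text{ and }\ (S(P)+R(P)K)x=0. \tag{1}$$

Fix a matrix $X_0\succeq0$ of rank $k\ge1$. Its range $\mathcal X$ is the set of initial states of interest. Consider the pair

$$\text{(P)}\quad\max\ \langle X_0,P\rangle\quad\text{s.t.}\quad\mathcal L(P)\succeq0,$$

$$\text{(D)}\quad\min\ \langle W,Z\rangle\quad\text{s.t.}\quad\mathcal H^*(Z)+X_0=0,\quad Z\succeq0 .$$

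The choice in [20] is $X_0=I$. The duality gap of a feasible pair is

$$\langle W,Z\rangle-\langle X_0,P\rangle=\langle\mathcal L(P),Z\rangle\geq 0,$$

and the pair is *complementary* if the gap is zero. Our standing assumptions are the following.

**(H1)** The system is stabilizable.

**(H2)** Problem (P) is feasible.

Assumption (H2) is the usual matrix inequality condition for well-posedness [1]. It holds with $P=0$ whenever $W\succeq0$. A feasible $P$ that dominates all feasible matrices is called the *maximal solution* for the weight $W$. Maximal solutions increase with the weight.

For an admissible control, put $Z^u=\mathbb E\int_0^\infty zz^Tdt$. By Itô's formula, $\mathbb E\,x(t)x(t)^T$ tends to $x_0x_0^T+\mathcal H^*(Z^u)$. Integrability forces this limit to be zero. Thus, for every symmetric $P$,

$$\mathcal H^*(Z^u)+x_0x_0^T=0,\qquad J(x_0,u)=x_0^TPx_0+\langle\mathcal L(P),Z^u\rangle. \tag{2}$$

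Let $\mathcal A_K(P)=\Gamma_K^T\mathcal H(P)\Gamma_K$, so that $\mathcal A_K^*(X)=\mathcal H^*(\Gamma_KX\Gamma_K^T)$. We use two standard facts.

- A gain $K$ is stabilizing if and only if $\mathcal A_K(P)\prec0$ for some $P\succ0$, and if and only if $\mathcal A_K^*(X)\prec0$ for some $X\succ0$. In that case $-\mathcal A_K$ and $-\mathcal A_K^*$ have inverses that preserve both positive semidefiniteness and positive definiteness [7].
- If a primal SDP and its dual are both strictly feasible, they have complementary solutions [15].

**Lemma 2.1** *If $K$ is stabilizing and $\Gamma_K^T\mathcal L(P)\Gamma_K\preceq0$, then $P'\preceq P$ for every feasible $P'$.*

*Proof.* We have $\mathcal A_K(P-P')=\Gamma_K^T(\mathcal L(P)-\mathcal L(P'))\Gamma_K\preceq0$. $\square$

If $Z\succeq0$ and $EZE^Ty=0$, then $y^T\mathcal H^*(Z)y\ge0$. Consequently,

$$Z\succeq0,\ \ \mathcal H^*(Z)\preceq0\quad\Longrightarrow\quad\operatorname{range}\mathcal H^*(Z)\subseteq\operatorname{range}EZE^T. \tag{3}$$

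**Lemma 2.2** *Let $Z\succeq0$, $\mathcal H^*(Z)\preceq0$ and $EZE^T\ne0$. There exist a gain $K$, a matrix $V$ of full column rank with $VV^T=EZE^T$, and square matrices $\hat A,\hat C_j$, such that $U=\Gamma_KV$ has its range in that of $Z$ and*

$$FU=V\hat A,\qquad G_jU=V\hat C_j,\qquad V\Big(\hat A+\hat A^T+\sum_j\hat C_j\hat C_j^T\Big)V^T\preceq\mathcal H^*(Z). \tag{4}$$

*Proof.* Rotating the columns of $Z^{1/2}$ gives $Z=UU^T+U'U'^T$, where $V:=EU$ has full column rank and $EU'=0$. Then $U=\Gamma_KV$ for some $K$. Since $\mathcal H^*(U'U'^T)\succeq0$, we have $\mathcal H^*(UU^T)\preceq\mathcal H^*(Z)\preceq0$.

If $V^Ty=0$, then

$$0\ge y^T\mathcal H^*(UU^T)y=\sum_j\|U^TG_j^Ty\|^2.$$

Hence $U^TG_j^Ty=0$ and $0=\mathcal H^*(UU^T)y=VU^TF^Ty$. So the ranges of $FU$ and $G_jU$ lie in that of $V$, which defines $\hat A$ and $\hat C_j$. The left side of the inequality in (4) equals $\mathcal H^*(UU^T)$. $\square$

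By (3) and Lemma 2.2, the system is stabilizable if and only if $\mathcal H^*(Z)\prec0$ for some $Z\succeq0$; compare [20, Lemma 2.2]. The next two results are also standard.

**Lemma 2.3** *If $W\succ0$, there are a maximal solution $P\succ0$ and a stabilizing $K$ with $\mathcal L(P)\Gamma_K=0$. The optimal value of (LQ) is $x_0^TPx_0$.*

*Proof.* Take $X_0=I$. The point $P=0$ is strictly feasible for (P). For a stabilizing $K_0$ and small $\theta>0$, solve $\mathcal A_{K_0}^*(X)=-I-\theta\mathcal H^*(I)$. Then $\theta I+\Gamma_{K_0}X\Gamma_{K_0}^T$ is strictly feasible for (D).

Let $(P,Z)$ be a complementary pair and apply Lemma 2.2. By (3), $V$ is invertible. Therefore $K$ is stabilizing and $\mathcal L(P)\Gamma_K=0$. As $\mathcal A_K(P)=-\Gamma_K^TW\Gamma_K\prec0$, we get $P\succ0$. Lemma 2.1 and (2) give the remaining claims. $\square$

**Proposition 2.4** *The weights $W$ and $W+\epsilon I$, $\epsilon>0$, have maximal solutions $P^*$ and $P_\epsilon$, and $P_\epsilon\downarrow P^*$ as $\epsilon\downarrow0$. The corresponding infima in (LQ) are $x_0^TP^*x_0$ and $x_0^TP_\epsilon x_0$. Put*

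$$L=\mathcal L(P^*),\qquad\Delta_\epsilon=P_\epsilon-P^*,\qquad\delta(\epsilon)=\langle X_0,\Delta_\epsilon\rangle .$$

*Then $\Delta_\epsilon\succ0$ is the maximal solution for the weight $L+\epsilon I$, and*

$$\delta(\epsilon)=\min\{\langle L,Z\rangle+\epsilon\operatorname{tr}Z:\ Z\text{ feasible for (D)}\}. \tag{5}$$

*Proof.* Let $P^0$ be feasible. Apply Lemma 2.3 to the weight $\mathcal L(P^0)+\epsilon I$ and add $P^0$ to the result. This gives $P_\epsilon\succ P^0$, and (2) identifies the optimal value. The decreasing limit $P^*$ is feasible and dominates every feasible matrix. Exchanging the infima over $u$ and $\epsilon$ identifies $x_0^TP^*x_0$.

Now take $P^0=P^*$, and let $K$ be the gain given by Lemma 2.3. For dual feasible $Z$,

$$0\le\langle L+\epsilon I+\mathcal H(\Delta_\epsilon),Z\rangle=\langle L,Z\rangle+\epsilon\operatorname{tr}Z-\delta(\epsilon).$$

Equality holds for $Z_\epsilon:=\Gamma_KX\Gamma_K^T$, where $\mathcal A_K^*(X)=-X_0$. $\square$

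Maximality gives $\langle\mathcal L(P),Z\rangle\ge\langle L,Z\rangle$ for every feasible pair. So the smallest gap available under a trace budget $t$ is

$$g(t):=\min\{\langle L,Z\rangle:\ Z\text{ feasible for (D)},\ \operatorname{tr}Z\le t\}.$$

Since $X_0\ne0$, there is $t_0>0$ with $\operatorname{tr}Z\ge t_0$ for all dual feasible $Z$. In particular, $\delta(\epsilon)\ge t_0\epsilon$.

**Lemma 2.5** *Let $0<\alpha<1$ and $\beta=\alpha/(1-\alpha)$.*

*(i) If $\liminf_{\epsilon\downarrow0}\epsilon^{-\alpha}\delta(\epsilon)>0$, then $\langle L,Z\rangle(\operatorname{tr}Z)^\beta$ is bounded away from zero on the dual feasible set.*

*(ii) If $\delta(\epsilon)=O(\epsilon^\alpha)$, then $g(t)=O(t^{-\beta})$ as $t\to\infty$.*

*Proof.* (i) Choose $0<c\le2t_0$ such that $\delta(\epsilon)\ge c\epsilon^\alpha$ on $(0,1]$. Use (5) with $\epsilon^{1-\alpha}=c/(2\operatorname{tr}Z)$. It gives $\langle L,Z\rangle\ge(c/2)\,(c/(2\operatorname{tr}Z))^{\beta}$.

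(ii) If $\delta(\epsilon)\le c\epsilon^\alpha$, then $\langle L,Z_\epsilon\rangle\le c\epsilon^\alpha$ and $\operatorname{tr}Z_\epsilon\le c\epsilon^{\alpha-1}$. Choose $\epsilon$ so that $c\epsilon^{\alpha-1}=t$. $\square$

## 3 Main Results

For $\ell\ge1$, set

$$\nu_\ell=\begin{cases}2\ell,&d=0,\\2^\ell,&d\ge1.\end{cases}$$

We shall use a second LQ problem, built on the *adjoint system*

$$dp=q_0\,dt+\sum_{j=1}^dq_j\,dw_j .$$

Its state is $p\in\mathbb R^n$ and its controls are $q_0,\dots,q_d\in\mathbb R^n$. It is stabilized by $q_0=-p$, $q_1=\dots=q_d=0$. For $\zeta=(p,q_0,\dots,q_d)$, define

$$N\zeta=F^Tp+E^Tq_0+\sum_{j=1}^dG_j^Tq_j,\qquad W^\sharp=N^T(I-L^+L)N\succeq0.$$

Let $\Pi^*\succeq0$ be the maximal solution for the adjoint system with weight $W^\sharp$. Like $P^*$, it is obtained by maximizing the trace in an SDP.

**Theorem 3.1** *Assume (H1) and (H2). Let $X_0\succeq0$ have rank $k\ge1$ and range $\mathcal X$, and put $\nu=\nu_{n-k+1}$. The following statements are equivalent.*

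**(A)** *(P) and (D) have a complementary pair of solutions.*

**(B)** *There are a gain $K$ and a subspace $\mathcal V\supseteq\mathcal X$, invariant under $A+BK$ and all $C_j+D_jK$, such that $\mathcal F(P^*)$ and $S(P^*)+R(P^*)K$ vanish on $\mathcal V$, and $u=Kx$ is admissible for every $x_0\in\mathcal X$.*

**(C)** *(LQ) is attainable at every $x_0\in\mathcal X$.*

**(D)** *The infimum of $\langle\mathcal L(P),Z\rangle\,(\operatorname{tr}Z)^{\nu-1}$ over all feasible pairs is zero.*

**(E)** $\liminf_{\epsilon\downarrow0}\ \epsilon^{-(1-1/\nu)}\langle X_0,P_\epsilon-P^*\rangle=0$.

**(F)** $\mathcal X\subseteq\operatorname{range}\Pi^*$.

Theorem 4.2 will show that, for every $n$, $k$ and $d$, no smaller value of $\nu$ works in **(D)** or in **(E)**.

For $X_0=I$ we have $\nu=2$. An optimal stabilizing feedback therefore exists as soon as the product of gap and trace can be made arbitrarily small. No bound on the dual variables is required.

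For a single initial state, apply **(D)** to the matrices $Z^u$. An optimal control exists at $x_0$ if and only if

$$\inf_{u\text{ admissible}}\ \big(J(x_0,u)-x_0^TP^*x_0\big)\Big(\mathbb E\int_0^\infty\|z\|^2dt\Big)^{\nu_n-1}=0 .$$

Theorem 3.1 contains [20, Theorem 3.1]. Indeed, under the hypotheses there, $\mathcal F(P^*)=0$ implies $\mathcal A_K(P^*)=-Q-K^TRK\prec0$ for $K=-R^+B^TP^*$. Since $P^*\succeq0$, this gain is stabilizing, and **(B)** reduces to $\mathcal F(P^*)=0$.

We begin with the qualitative part.

**Theorem 3.2** *Statements **(A)**, **(B)** and **(C)** are equivalent. The feedback in **(B)** is optimal for every $x_0\in\mathcal X$.*

*Proof.* Assume **(A)**, with dual solution $Z$. Then $LZ=0$. Apply Lemma 2.2 and let $\mathcal V=\operatorname{range}V$. This subspace contains $\mathcal X$ by (3) and is invariant by (4). Since $L\Gamma_KV=0$, (1) gives the two vanishing conditions.

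It remains to check admissibility. Let

$$\mathcal G(X)=\hat AX+X\hat A^T+\sum_j\hat C_jX\hat C_j^T.$$

The closed-loop state starting at $x_0=V\xi_0\in\mathcal X$ is $V\xi(t)$, where $\mathbb E\,\xi(t)\xi(t)^T=e^{t\mathcal G}(\xi_0\xi_0^T)$. Since $x_0x_0^T\preceq cX_0$ for some $c>0$, (4) gives $\xi_0\xi_0^T\preceq-c\,\mathcal G(I)$. The maps $e^{t\mathcal G}$ preserve positive semidefiniteness. Hence, for every $\tau>0$,

$$\int_0^\tau e^{t\mathcal G}(\xi_0\xi_0^T)\,dt\preceq c\,\big(I-e^{\tau\mathcal G}(I)\big)\preceq cI.$$

This proves **(B)**.

Under **(B)**, the closed-loop state stays in $\mathcal V$, so $Lz(t)=0$ by (1). By (2), the feedback is optimal. This proves **(C)**.

Under **(C)**, write $X_0=\sum_ix_ix_i^T$ with $x_i\in\mathcal X$, and choose an optimal control $u_i$ for each $x_i$. By (2), $P^*$ and $\sum_iZ^{u_i}$ form a complementary pair. $\square$

The quantitative part needs a lower bound on $\Delta_\epsilon$. We obtain it from an upper bound on $\Delta_\epsilon^{-1}$. The link between inverting a Riccati solution and passing to a dual problem is classical; for stochastic systems see [4, 9]. We need a version in which the dual problem is again of the form (LQ).

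**Lemma 3.3** *Let $W\succ0$ have maximal solution $P$. Then $P^{-1}$ is the maximal solution for the adjoint system with weight $N^TW^{-1}N$.*

*Proof.* Let $K$ be as in Lemma 2.3. Given $\zeta$, put $z=\Gamma_KP^{-1}p$, so that $\mathcal L(P)z=0$. The quadratic form of the adjoint matrix inequality at $P^{-1}$ is

$$(N\zeta)^TW^{-1}N\zeta+2p^TP^{-1}q_0+\sum_{j=1}^dq_j^TP^{-1}q_j .$$

Adding $z^T\mathcal L(P)z=0$ turns it into

$$(N\zeta+Wz)^TW^{-1}(N\zeta+Wz)+\sum_{j=1}^d(q_j-PG_jz)^TP^{-1}(q_j-PG_jz).$$

Thus $P^{-1}$ is feasible.

Under the feedback $q_0=PFz$, $q_j=PG_jz$, we have $N\zeta+Wz=\mathcal L(P)z=0$, so the form vanishes. This feedback is stabilizing, because its closed loop is the original closed loop in the coordinates $p=Px$. Lemma 2.1 gives maximality. $\square$

The second ingredient is an error bound, proved in §4 using only §2. It matters that its exponents do not depend on the number of controls, since the adjoint system has $n(d+1)$ of them.

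**Proposition 3.4** *Assume (H1) and $W\succeq0$, and let $r=\dim\ker P^*$. For each $1\le\ell\le r$, the kernel of $P^*$ in $\mathbb C^n$ has an $\ell$-dimensional subspace $\mathcal V_\ell$ such that*

$$v^HP_\epsilon v=O(\epsilon^{1/\nu_\ell})\qquad\text{for every }v\in\mathcal V_\ell .$$

**Theorem 3.5** *If **(F)** holds, then $\delta(\epsilon)\asymp\epsilon$ and **(A)** holds. If **(F)** fails, then $\delta(\epsilon)\ge c\,\epsilon^{1-1/\nu}$ for some $c>0$ and all small $\epsilon$.*

*Proof.* By Proposition 2.4, $\Delta_\epsilon/\epsilon$ is the maximal solution for the weight $I+L/\epsilon$. By Lemma 3.3,

$$\Pi_\epsilon:=\epsilon\Delta_\epsilon^{-1}$$

is the maximal solution for the adjoint system with weight $N^T(I+L/\epsilon)^{-1}N$. Diagonalizing $L$ shows that, for some $\kappa>0$,

$$W^\sharp\preceq N^T(I+L/\epsilon)^{-1}N\preceq W^\sharp+\kappa\epsilon I .$$

Let $P^\sharp_\eta$ be the maximal solution for the adjoint system with weight $W^\sharp+\eta I$. Then

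$$\Pi^*\preceq\Pi_\epsilon\preceq P^\sharp_{\kappa\epsilon},\qquad\delta(\epsilon)=\epsilon\,\langle X_0,\Pi_\epsilon^{-1}\rangle. \tag{6}$$

Suppose **(F)** holds. For $x=\Pi^*y\in\mathcal X$,

$$x^T\Pi_\epsilon^{-1}x=\max_p\,(2p^Tx-p^T\Pi_\epsilon p)\le\max_p\,(2p^T\Pi^*y-p^T\Pi^*p)=y^T\Pi^*y .$$

Hence $\delta(\epsilon)=O(\epsilon)$, and we already know that $\delta(\epsilon)\ge t_0\epsilon$. By (5), the minimizers $Z_\epsilon$ are bounded and $\langle L,Z_\epsilon\rangle\to0$. Any limit point is dual feasible and complementary to $P^*$.

Suppose **(F)** fails. Then $\ker\Pi^*\not\subseteq\ker X_0$, and in particular $r:=\dim\ker\Pi^*\ge1$. Apply Proposition 3.4 to the adjoint problem with

$$\ell=\min\{r,\ n-k+1\}.$$

Either $\mathcal V_\ell$ is the whole kernel of $\Pi^*$, or its dimension exceeds $\dim\ker X_0=n-k$. In both cases some $v\in\mathcal V_\ell$ satisfies $v^HX_0v>0$.

Write $X_0=\sum_ix_ix_i^T$. The Cauchy–Schwarz inequality and (6) give

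$$0<\sum_i|v^Hx_i|^2\le(v^H\Pi_\epsilon v)\sum_ix_i^T\Pi_\epsilon^{-1}x_i\le c'\epsilon^{1/\nu_\ell}\,\frac{\delta(\epsilon)}\epsilon .$$

Since $\nu_\ell\le\nu$, the lower bound follows. $\square$

*Proof of Theorem 3.1.* By Theorem 3.5, **(E)** and **(F)** are equivalent and imply **(A)**. Clearly **(A)** implies **(D)**. If **(F)** fails, then Theorem 3.5 and Lemma 2.5(i), with $\alpha=1-1/\nu$ and $\beta=\nu-1$, show that **(D)** fails. Theorem 3.2 completes the proof. $\square$

## 4 Regularization and Rates of Convergence

We prove Proposition 3.4 by facial reduction [6]. As in [13], each step loses a square root. For deterministic systems, Waki and Sebe [17] interpreted such steps as the removal of states associated with invariant zeros or singular inputs. The next lemma shows that, with or without noise, one square root always suffices to remove at least one state.

**Lemma 4.1** *Assume (H1), $W\succeq0$, and that $P^*$ is singular. There are matrices $U$ and $V\neq0$, with $WU=0$ and $V$ of full column rank, such that one of the following holds:*

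*(a) $U$ is a single column, $EU=0$, $FU=V$, and $G_jU=0$ for all $j$;*

*(b) $EU=V$, $FU=V\hat A$ and $G_jU=V\hat C_j$, where $\hat A+\hat A^T+\sum_j\hat C_j\hat C_j^T\preceq0$.*

*Moreover, for $P$ and $\eta\ge0$ in any fixed bounded sets, there is a constant $c$ such that*

$$P\succeq0,\quad\mathcal L(P)+\eta I\succeq0\quad\Longrightarrow\quad\|PV\|\le c\sqrt\eta. \tag{7}$$

*In particular, $P^*V=0$.*

*Proof.* Let $\mathcal T$ be the common kernel of $W$, $E$, $F$ and all $G_j$. Let $\mathcal N$ be its orthogonal complement in $\ker W$. We claim that some nonzero $Z\succeq0$ with range in $\mathcal N$ satisfies $\mathcal H^*(Z)\preceq0$.

Suppose not. Then the compact convex set

$$\{\mathcal H^*(Z):\ Z\succeq0,\ \operatorname{tr}Z=1,\ \operatorname{range}Z\subseteq\mathcal N\}$$

misses the negative semidefinite cone. Strict separation gives $P\succeq0$ such that $\mathcal H(P)$ is positive definite on $\mathcal N$. After adding a small multiple of $I$, we may assume $P\succ0$. (If $\mathcal N=\{0\}$, take $P=I$.)

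For small $t>0$, a Schur complement shows that $W+t\mathcal H(P)$ is positive definite on $\operatorname{range}W\oplus\mathcal N$. It also annihilates $\mathcal T$. Hence $tP$ is feasible and $P^*\succeq tP\succ0$, a contradiction. The claim follows.

If $EZE^T\ne0$, Lemma 2.2 gives (b). Otherwise $\sum_jG_jZG_j^T=\mathcal H^*(Z)\preceq0$, so $G_jZ=0$ for all $j$. A nonzero column $U$ of $Z$ is not in $\mathcal T$, so $FU\ne0$. This gives (a).

In both cases $\mathcal H^*(UU^T)\preceq0$. Under the hypotheses of (7), the bounded matrix $M=\mathcal L(P)+\eta I\succeq0$ therefore satisfies

$$\operatorname{tr}U^TMU=\langle P,\mathcal H^*(UU^T)\rangle+\eta\|U\|^2\le\eta\|U\|^2 .$$

As $\|MU\|^2\le\|M\|\operatorname{tr}U^TMU$, we obtain

$$\mathcal H(P)U=MU-\eta U=O(\sqrt\eta).$$

In case (a), $\mathcal H(P)U=E^TPV$, and (7) follows.

In case (b), fix a stabilizing $K$ and put $\tilde A=F\Gamma_K$, $\tilde C_j=G_j\Gamma_K$. Then $\Gamma_K^T\mathcal H(P)U=\mathcal S(PV)$, where

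$$\mathcal S(Y)=Y\hat A+\tilde A^TY+\sum_j\tilde C_j^TY\hat C_j .$$

It suffices to show that $\mathcal S$ is invertible. Its adjoint is

$$\mathcal S^*(Y)=Y\hat A^T+\tilde AY+\sum_j\tilde C_jY\hat C_j^T.$$

Choose $\Lambda\succ0$ with $\mathcal A_K(\Lambda)=-I$. The inequality

$$2\langle\Lambda Y,\tilde C_jY\hat C_j^T\rangle\le\|\Lambda^{1/2}Y\hat C_j\|^2+\|\Lambda^{1/2}\tilde C_jY\|^2$$

yields

$$2\langle\Lambda Y,\mathcal S^*(Y)\rangle\le\Big\langle Y^T\Lambda Y,\ \hat A+\hat A^T+\sum_j\hat C_j\hat C_j^T\Big\rangle-\|Y\|^2\le-\|Y\|^2 .$$

So $\mathcal S^*$ is injective. Both maps act on the same finite-dimensional space, and hence $\mathcal S$ is invertible. $\square$

*Proof of Proposition 3.4.* Note that $P_\epsilon\succeq P^*\succeq0$, because $P=0$ is feasible.

*Step 1: iterating the reduction.* We construct mutually orthogonal nonzero subspaces $\mathcal U_1,\dots,\mathcal U_h$ whose sum is $\ker P^*$. Given the first $i-1$ of them, let $\Omega_i$ be the orthogonal projection onto the orthogonal complement of their sum. Thus $\Omega_1=I$.

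Suppose their sum is not yet $\ker P^*$. Write $\Omega_i=\pi_i^T\pi_i$, where $\pi_i$ has orthonormal rows. After an orthogonal change of the variable $z$, the data $(\pi_iE,\pi_iF,\pi_iG_j,W)$ define a problem of the form (LQ). The removed states are now controls. This reduced problem has the operator

$$\bar P\mapsto\mathcal H(\pi_i^T\bar P\pi_i).$$

It is stabilizable, since $\mathcal H^*(Z)\prec0$ implies $\pi_i\mathcal H^*(Z)\pi_i^T\prec0$.

Its maximal solution is $\pi_iP^*\pi_i^T$. Indeed, this matrix is feasible because $P^*=\Omega_iP^*\Omega_i$, and every feasible $\bar P$ satisfies $\pi_i^T\bar P\pi_i\preceq P^*$. This maximal solution is singular, so Lemma 4.1 supplies matrices $U_i$ and $\bar V_i$. Put $V_i=\pi_i^T\bar V_i$ and $\mathcal U_i=\operatorname{range}V_i\subseteq\ker P^*$. The construction stops after $h\le r$ steps.

*Step 2: the case $d\ge1$.* We show by induction that

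$$P_\epsilon-\Omega_{i+1}P_\epsilon\Omega_{i+1}=O(\epsilon^{2^{-i}}),\qquad 0\le i\le h. \tag{8}$$

This is trivial for $i=0$. If it holds for $i-1$, then

$$\mathcal L(\Omega_iP_\epsilon\Omega_i)+\eta I\succeq0\quad\text{for some }0\leq\eta=O(\epsilon^{2^{-(i-1)}}).$$

Apply (7) in the $i$-th reduced problem to the bounded matrix $\pi_iP_\epsilon\pi_i^T\succeq0$. It gives $\Omega_iP_\epsilon\Omega_iV_i=O(\epsilon^{2^{-i}})$. Since $\Omega_i-\Omega_{i+1}$ projects onto the range of $V_i$, (8) follows.

Now take for $\mathcal V_\ell$ the complexification of any $\ell$-dimensional subspace of $\mathcal U_1+\dots+\mathcal U_{\min\{\ell,h\}}$.

*Step 3: the case $d=0$.* By Lemma 4.1,

$$\Omega_i(sE-F)U_i=V_iM_i(s),\qquad M_i(s)=-1\ \text{ or }\ M_i(s)=sI-\hat A_i,$$

where $\hat A_i+\hat A_i^T\preceq0$. The columns of $(I-\Omega_i)(sE-F)U_i$ lie in the span of $V_1,\dots,V_{i-1}$.

Bring each $\hat A_i$ to upper triangular form over $\mathbb C$, transforming $U_i$ and $V_i$ accordingly. Let $U$ and $V$ consist of the first $\ell$ columns of $[U_1,\dots,U_h]$ and $[V_1,\dots,V_h]$. Then

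$$WU=0,\qquad(sE-F)U=VM(s).$$

Here $M(s)$ is upper triangular of order $\ell$ and affine in $s$. Each diagonal entry is $-1$ or $s-\lambda$ with $\operatorname{Re}\lambda\le0$. Let $\mathcal V_\ell=\operatorname{range}V$, and fix $v=V\xi$.

The function $UM(s)^{-1}\xi$ is formally the Laplace transform of a zero-cost trajectory from $v$. It may fail to be strictly proper, and it may have imaginary poles. We correct both defects with a filter of the kind used in model matching [16].

Let $\lambda_1,\dots,\lambda_b$, $b\le\ell$, be the zeros of $\det M$ on the imaginary axis, counted with multiplicity. For $0<\tau\le1$ and a fixed stabilizing $K$, put

$$\phi(s)=\frac1{(1+\tau s)^\ell}\prod_{a=1}^b\frac{s-\lambda_a}{s-\lambda_a+\tau},$$

$$\hat z_1=\phi\,UM^{-1}\xi,\qquad\hat z_2=(1-\phi)\,\Gamma_K(sI-A-BK)^{-1}v .$$

The entries of the adjugate of $M$ have degree at most $\ell-1$. So both functions are strictly proper, with all poles in the open left half-plane. Moreover, $(sE-F)(\hat z_1+\hat z_2)=v$. Their sum is thus the transform of a complex trajectory from $v$ whose real and imaginary parts are admissible.

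Each factor of $\phi$ has modulus at most one on the imaginary axis. Hence

$$|1-\phi(\mathrm i\omega)|\le\frac{\ell\tau|\omega|}{|1+\mathrm i\tau\omega|}+\sum_a\frac\tau{|\mathrm i\omega-\lambda_a+\tau|}.$$

The resolvent of $A+BK$ is $O((1+|\omega|)^{-1})$ there. Squaring and integrating gives $\int\|\hat z_2(\mathrm i\omega)\|^2d\omega=O(\tau)$.

Next, Cramer's rule gives

$$\|\hat z_1(\mathrm i\omega)\|^2\le c\,\frac{(1+|\omega|)^{2\ell-2}}{(1+\tau^2\omega^2)^\ell}\prod_a\frac1{\tau^2+|\mathrm i\omega-\lambda_a|^2}.$$

Where all $|\mathrm i\omega-\lambda_a|\ge1$, the product is at most one. The substitution $y=\tau\omega$ bounds the integral over this set by $O(\tau^{1-2\ell})$. The remaining set is bounded, and it is empty if $b=0$. On it, the integrand is at most a constant times $\sum_a(\tau^2+|\mathrm i\omega-\lambda_a|^2)^{-b}$, whose integral is $O(\tau^{1-2b})$. Therefore $\int\|\hat z_1(\mathrm i\omega)\|^2d\omega=O(\tau^{1-2\ell})$.

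Since $W\hat z_1=0$, Proposition 2.4 and Parseval's identity give

$$v^HP_\epsilon v=O(\tau+\epsilon\tau^{1-2\ell}).$$

The choice $\tau=\epsilon^{1/(2\ell)}$ finishes the proof. $\square$

**Theorem 4.2** *Assume (H1) and (H2), and let $\nu=\nu_{n-k+1}$.*

*(i) If the statements of Theorem 3.1 hold, then $\delta(\epsilon)\asymp\epsilon$. Otherwise there are $c,c'>0$ such that, for small $\epsilon$ and large $t$,*

$$c\,\epsilon^{1-1/\nu}\le\delta(\epsilon)\le c'\epsilon^{1/\nu_n},\qquad c\,t^{-(\nu-1)}\le g(t)\le c'\,t^{-1/(\nu_n-1)} .$$

*(ii) For all $1\le k\le n$ and $d\ge0$, each of these four bounds is attained, up to constants, by a problem with $W\succeq0$ for which the statements of Theorem 3.1 fail. In particular, $\nu$ cannot be decreased in **(D)** or **(E)**.*

*(iii) There is always a rational $\alpha$ with $\delta(\epsilon)\asymp\epsilon^\alpha$. For $X_0=I$, as $n$, $m$, $d$ and the data vary, the exponents that occur are exactly $1$ and the rationals in $(0,1/2]$.*

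*Proof.* (i) The weight $L\succeq0$ has maximal solution $0$, and the weight $L+\epsilon I$ has maximal solution $\Delta_\epsilon$. Proposition 3.4 with $\ell=r=n$ gives $\Delta_\epsilon=O(\epsilon^{1/\nu_n})$. The rest follows from Theorem 3.5 and Lemma 2.5.

(ii) It suffices to treat $d=0$ and $d=1$, since further noises can be given zero coefficients. Examples 5.1 and 5.2 give problems of dimension $\ell=n-k+1$ with $P^*=0$ and $(P_\epsilon)_{\ell\ell}\asymp\epsilon^{1-1/\nu_\ell}$. Append $k-1$ uncoupled states with $\dot x_i=-x_i$ and zero cost. By Lemma 2.1, this appends the block $(\epsilon/2)I$ to $P_\epsilon$. If $X_0$ is the projection onto the last $k$ coordinates, then $\delta(\epsilon)\asymp\epsilon^{1-1/\nu}$.

Examples 5.1 and 5.3, with $\ell=n$, have $P^*=0$ and a diagonal entry of $P_\epsilon$ of order $\epsilon^{1/\nu_n}$. Any coordinate projection $X_0$ of rank $k$ that includes this coordinate gives $\delta(\epsilon)\asymp\epsilon^{1/\nu_n}$.

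In all these examples $\delta(\epsilon)/\epsilon\to\infty$, so the statements of Theorem 3.1 fail. Lemma 2.5 gives the corresponding orders of $g$.

(iii) By the Tarski–Seidenberg theorem, $\delta$ is semialgebraic. A positive semialgebraic function of one variable is asymptotic at $0+$ to $c\epsilon^\alpha$ with $\alpha$ rational [5]. For $X_0=I$, part (i) leaves only $\alpha=1$ and $0<\alpha\le1/2$. Every problem attainable at all initial states has $\alpha=1$, and Example 5.4 supplies the other values. $\square$

## 5 Examples

All the examples have $W\succeq0$ and $P_\epsilon\to0$, so that $P^*=0$.

**Example 5.1** Take the running cost $x_1^2$ and the chain of integrators

$$\dot x_i=x_{i+1}\quad(i<\ell),\qquad\dot x_\ell=u .$$

We use the usual cheap-control scaling. Put $\tau=\epsilon^{1/(2\ell)}$, $y_i(t)=\tau^{i-1}x_i(\tau t)$ and $v(t)=\tau^\ell u(\tau t)$. Then $(y,v)$ obeys the same dynamics, and the regularized cost becomes

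$$\tau\int_0^\infty\Big(y_1^2+v^2+\sum_i\tau^{2(\ell-i+1)}y_i^2\Big)dt .$$

For $\tau\le1$, the integrand lies between $y_1^2+v^2$ and $y_1^2+v^2+\|y\|^2$. These define regular, controllable and observable LQ problems, whose value matrices are positive definite. Hence

$$(P_\epsilon)_{ii}\asymp\epsilon^{(2i-1)/(2\ell)} .$$

The first and last exponents are $1/(2\ell)$ and $1-1/(2\ell)$.

The remaining examples use noise to realize chains of quadratic inequalities like those of Khachiyan; see [13] and Pataki and Touzov [10]. The contrast between linear and exponential exponents also appears in [10], for the sizes of feasible solutions of general SDPs.

In each example, for $P=\operatorname{diag}(p_i)\succ0$, the matrix $\mathcal L(P)+\epsilon I$ is a direct sum of blocks

$$\begin{bmatrix}\beta_i&p_i\\p_i&\gamma_i\end{bmatrix},\qquad \beta_i,\gamma_i>0,$$

in the variables $(x_i,u_i)$. This gives two comparison rules.

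- If $p_i^2\le\beta_i\gamma_i$ for all $i$, then $P$ is feasible for the weight $W+\epsilon I$, so $P\preceq P_\epsilon$.
- If $p_i^2\ge\beta_i\gamma_i$ for all $i$, then $K=-\operatorname{diag}(p_i/\gamma_i)$ satisfies $\Gamma_K^T(\mathcal L(P)+\epsilon I)\Gamma_K\preceq0$. Hence $\mathcal A_K(P)\prec0$, which verifies (H1), and Lemma 2.1 gives $P_\epsilon\preceq P$.

**Example 5.2** Take the running cost $x_1^2$, one Brownian motion, and

$$dx_i=u_i\,dt+x_{i+1}\,dw\quad(1\le i\le\ell),\qquad x_{\ell+1}:=0 .$$

Here $\beta_1=1+\epsilon$, $\beta_i=\epsilon+p_{i-1}$ for $i>1$, and $\gamma_i=\epsilon$. So $P_\epsilon$ is diagonal, with

$$p_1=\sqrt{\epsilon(1+\epsilon)},\qquad p_i=\sqrt{\epsilon(\epsilon+p_{i-1})}.$$

By induction, $p_i\asymp\epsilon^{1-2^{-i}}$.

**Example 5.3** Take the running cost $\|x\|^2$, one Brownian motion, and

$$dx_i=u_i\,dt+u_{i+1}\,dw\quad(1\le i\le\ell),\qquad u_{\ell+1}:=0 .$$

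Now $\beta_i=1+\epsilon$, $\gamma_1=\epsilon$, and $\gamma_i=\epsilon+p_{i-1}$ for $i>1$. Solving $p_i^2=\beta_i\gamma_i$ gives $p_i\asymp\epsilon^{2^{-i}}$. The slowest rate therefore occurs even with $Q=I$ and $R=0$.

**Example 5.4** Let $a,b$ be positive integers with $2a\le b$. We use states $x_i$ and controls $u_i$ indexed by $a\le i<b$. Define

$$(l(a),h(a))=(0,2a),\qquad(l(i),h(i))=(i-1,i+1)\quad(i>a).$$

Thus $l(i)+h(i)=2i$. Take the running cost $x_a^2$ and the dynamics

$$dx_j=u_j\,dt+\sum_{i:\,l(i)=j}x_i\,dw_i+\sum_{i:\,h(i)=j}u_i\,dw_i',\qquad a\le j<b,$$

where all the Brownian motions are independent. With the conventions $p_0=1$ and $p_b=0$,

$$\beta_i=\epsilon+p_{l(i)},\qquad\gamma_i=\epsilon+p_{h(i)} .$$

The choice $p_i=\epsilon^{i/b}$, $a\le i<b$, satisfies $p_i^2\le\beta_i\gamma_i$.

For the opposite inequality, take $p_i=\theta_i\epsilon^{i/b}$, $a\le i<b$, where $\theta_i=2^{i(b-i)}$. Since $\theta_0=\theta_b=1$,

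$$\lim_{\epsilon\downarrow0}\frac{\beta_i\gamma_i}{p_i^2}=\frac{\theta_{l(i)}\theta_{h(i)}}{\theta_i^2}=2^{-2(i-l(i))^2}<1 .$$

The two comparison rules give $\operatorname{tr}P_\epsilon\asymp\epsilon^{a/b}$.

## 6 Concluding remarks

For a stabilizable LQ problem with a feasible primal SDP, exact complementarity follows from approximate complementarity of a definite order. That order depends only on the codimension of the space of initial states and on whether noise is present, and it cannot be relaxed. Our criteria are asymptotic: the constants depend on the data, so we do not obtain a test at a single value of $\epsilon$.

Theorem 4.2(iii) lists the exponents for $X_0=I$ when the dimension is unrestricted. For stochastic systems of a fixed dimension we have found the extreme exponents. Which intermediate exponents occur is left open.
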